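# Sharp Worst-Case Batch Size of ScalHT with Tuned Step Sizes for Hankel Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**—The ScalHT algorithm of Li, Zhang, Wu and Cui completes $s$ signals of length $n$ that share $r$ exponentials. Its guarantee requires batches of $O(\mu_0c_{\rm s}sr^3\kappa^2\log(sn))$ random entries, where $\mu_0$, $c_{\rm s}$ and $\kappa$ are the incoherence, aspect parameter and condition number of the Hankel tensor. We show that, for noiseless data, the best step-size schedule and failure probability $(sn)^{-2}$, the worst-case batch size is
$$\Theta\big(\mu_0c_{\rm s}\,s\,r\,\kappa^2\log(sn)\big).$$
This holds when $r\ge2$, $s\ge2r$, $\mu_0\ge4$, $\kappa$ exceeds an absolute constant, and the displayed size is at most a small multiple of $sn$. For the lower bound, we construct a signal on which the initialization discards two channels. In exact arithmetic, no step sizes and no further data restore them. For the upper bound, we keep the original initialization and alternate factor steps with core steps. With the original constant step size we obtain $r^2$ in place of $r^3$. On our example, the whole factor $\kappa^2$ is caused by the third Tucker factor and disappears when that factor is omitted.

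**Index Terms**—Hankel tensor completion, spectral compressed sensing, scaled gradient descent, lower bounds.

## I. Introduction

We consider the completion of $s$ signals, called channels, that are combinations of the same $r$ exponentials:
$$X_\star(l,t)=\sum_{k=0}^{r-1}b_{k,l}z_k^t,\qquad 0\le l<s,\quad 0\le t<n,\quad 0<|z_k|\le1. \tag{1}$$
Such data occur in array processing and power system monitoring [2]. For $n_1+n_2=n+1$, their Hankel tensor is the $n_1\times n_2\times s$ array $\mathcal Z_\star(i,j,l)=X_\star(l,i+j)$. It has multilinear rank $(r,r,r)$ if the $z_k$ are distinct, $(b_{k,l})$ has rank $r$, and $n_1,n_2\ge r$.

Li, Zhang, Wu and Cui [1] proposed ScalHT, which fits a Tucker factorization to $\mathcal Z_\star$ by scaled gradient descent [3] from a sequential spectral initialization. They proved linear convergence when the initialization and each iteration receive a fresh batch of
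$$\hat m\gtrsim\mu_0c_{\rm s}\,s\,r^3\kappa^2\log(sn) \tag{2}$$
entries. Their experiments suggest a linear dependence on $r$, and they leave this improvement open. One may also doubt the factor $\kappa^2$, since the purpose of scaling is to neutralize ill-conditioning. We determine how far (2) can be lowered.

### A. Contributions

All results concern noiseless data and batches of at most $sn$ draws. Table I summarizes them.

1) **A lower bound.** Let $r\ge2$, $s\ge2r$, $\mu_0\ge4$, and let $\kappa$ exceed an absolute constant. Then ScalHT needs a first batch of order $\mu_0c_{\rm s}sr\kappa^2\log(sn)$ to succeed with probability $1-(sn)^{-2}$ on every signal. The failure we exhibit lasts for all iterations, whatever the step sizes and the later data.

2) **A matching upper bound.** This batch size suffices for every incoherent signal if factor steps and core steps alternate. With a constant step size, $r^2$ suffices in place of $r^3$. The exponent $2$ cannot be lowered by any argument that, like the one in [1], needs the initialization to be accurate in Frobenius norm.

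3) **The price of the third factor.** If the channel mode is left uncompressed, $\kappa$ is replaced by a number $\kappa_{12}$ that ignores the smallest singular value of that mode. Our hard signals have $\kappa_{12}=O(1)$ and arbitrarily large $\kappa$.

**Table I.** Batch sizes in units of $\mu_0c_{\rm s}s\log(sn)$.

| Algorithm | Step sizes | Batch size | Reference |
|---|---|---|---|
| ScalHT | constant | $O(r^3\kappa^2)$ | [1] |
| ScalHT | constant | $O(r^2\kappa^2)$ | Corollary 2 |
| ScalHT | alternating | $O(r\kappa^2)$ | Theorem 2 |
| ScalHT | arbitrary | $\Omega(r\kappa^2)$ | Corollary 1 |
| Without the third factor | alternating | $O(r\kappa_{12}^2)$ | Theorem 2 |

### B. Related work

The closest lower bound is due to Cai, Lu and You [4]. For ordinary matrix completion, they show that the spectral estimator needs a sampling rate of order $\mu r\kappa^2/n$ to enter the neighborhood required by their local analysis. Their bound concerns the accuracy of the starting point. Ours excludes recovery at every later iteration and includes the logarithm. It also holds when the block Hankel matrix used by matrix methods such as [2] is well conditioned.

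Stöger and Zhu [5] obtained linear rank dependence for factorized gradient descent in Gaussian matrix sensing, and asked whether their factor $\kappa^2$ is necessary. See [6] for scaled gradient descent on matrices and [7] for Gaussian measurements of one spectrally sparse signal. For entrywise sampling of one signal, $O(\mu r\log^4n)$ entries suffice for nuclear norm minimization [8], and $O(\mu r^2\kappa^6\log^2n)$ for fast iterative hard thresholding [9]. These analyses do not meet the main difficulty here: the third factor is estimated from noise that has been compressed by a subspace computed from the same noise.

Several of our tools are borrowed. Expanding singular vectors in powers of the noise and bounding those powers by moments follows [10], [11]. Decoupling by random selectors is classical [12]. The dyadic splitting in Lemma 6 is a paraproduct argument from harmonic analysis. The alternating schedule is close to higher-order orthogonal iteration [13].

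**Notations.** Let $[n]=\{0,\dots,n-1\}$, with $n\ge3$. For a matrix $A$, we write $\|A\|$, $\|A\|_F$, $\|A\|_{2,\infty}$ and $A^+$ for its spectral norm, Frobenius norm, largest row norm and pseudoinverse. A tensor $\mathcal Z$ has matricizations $\mathcal Z_{(k)}$ and slices $\mathcal Z_l=\mathcal Z(:,:,l)$. We put
$$\|\mathcal Z\|_\square=\max_k\|\mathcal Z_{(k)}\|,\qquad (A_1,A_2,A_3)\cdot\mathcal Z=\mathcal Z\times_1A_1\times_2A_2\times_3A_3.$$
The matrix $H_t$ is the indicator of the antidiagonal $i+j=t$, which has $w_t$ entries.

The letters $c,C$ denote positive absolute constants that may change between occurrences. "With high probability" (w.h.p.) means with probability at least $1-(sn)^{-A}$ for any prescribed $A$, with constants depending on $A$. We may therefore intersect polynomially many such events.

## II. Model formulation and algorithm

### A. Problem formulation

Assume that $\mathcal Z_\star$ has multilinear rank $(r,r,r)$, and let $P_k^\star$ project onto the column space of $\mathcal Z_{\star(k)}$. Set
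$$\sigma_{\max}=\|\mathcal Z_\star\|_\square,\quad \sigma_{\min}=\min_{k\le3}\sigma_r(\mathcal Z_{\star(k)}),\quad \kappa=\frac{\sigma_{\max}}{\sigma_{\min}},\quad \kappa_{12}=\frac{\sigma_{\max}}{\min_{k\le2}\sigma_r(\mathcal Z_{\star(k)})}.$$
Let $n_0=\min\{n_1,n_2\}$ and $c_{\rm s}=n/n_0$. As in [1], the signal is *$\mu_0$-incoherent* if
$$\|P_1^\star\|_{2,\infty}^2,\ \|P_2^\star\|_{2,\infty}^2\le\theta:=\mu_0c_{\rm s}r/n.$$
This forces $\theta\ge r/n_0$.

A *batch* consists of $\hat m\le sn$ independent uniform draws from $[s]\times[n]$. Let $\xi_a$ count the draws of position $a=(l,t)$, and put
$$p=\frac{\hat m}{sn},\quad g_a=\frac{\xi_a}{p}-1,\quad \nu=\frac p\theta=\frac{\hat m}{\mu_0c_{\rm s}sr},\quad \ell=\log(sn),\quad \delta=\sqrt{\frac\ell\nu}.$$
For a tensor $\mathcal E$, define its antidiagonal averages and its sampling error by
$$(\mathcal H^\dagger\mathcal E)(l,t)=\frac{\langle H_t,\mathcal E_l\rangle}{w_t},\qquad \mathcal N(\mathcal E)=\sum_{a=(l,t)}g_a\,(\mathcal H^\dagger\mathcal E)(a)\,H_t\circ e_l.$$

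### B. Algorithm: ScalHT

We describe the algorithm of [1] through the tensor $\mathcal Z=(L,R,V)\cdot\mathcal S$ that its factors represent.

*Initialization.* Form $\widetilde{\mathcal Z}=\mathcal Z_\star+\mathcal N(\mathcal Z_\star)$ from the first batch. Let $P_1,P_2,P_3$ project onto the top $r$ left singular vectors of $\widetilde{\mathcal Z}_{(1)}$, $\widetilde{\mathcal Z}_{(2)}$ and $(\widetilde{\mathcal Z}\times_1P_1)_{(3)}$, respectively. Set $\mathcal Z^0=(P_1,P_2,P_3)\cdot\widetilde{\mathcal Z}$.

Ties between singular values are not addressed in [1]. We resolve them by applying Gram–Schmidt to the projections of $e_0,e_1,\dots$ onto the tied subspace.

*Iteration.* Given $\mathcal Z$ and a fresh batch, put
$$\mathcal E=\mathcal Z-\mathcal Z_\star,\quad \mathcal G=\mathcal E+\mathcal N(\mathcal E),\quad P_k=\mathcal Z_{(k)}\mathcal Z_{(k)}^+,\quad A_k=\mathcal G_{(k)}\mathcal Z_{(k)}^+.$$
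Here $\mathcal G$ is the gradient of the loss of [1] with respect to $\mathcal Z$. With step size $\eta$ for the factors and $\eta'$ for the core, the update is
$$\mathcal Z_+=(I-\eta A_1,\ I-\eta A_2,\ I-\eta A_3)\cdot\big(\mathcal Z-\eta'(P_1,P_2,P_3)\cdot\mathcal G\big). \tag{3}$$
Indeed, $\mathcal Z_{(1)}=L\breve L^H$ in the notation of [1], so $\breve L(\breve L^H\breve L)^{-1}=\mathcal Z_{(1)}^+L$. The update of $L$ is therefore $(I-\eta A_1)L$, and likewise for $R$ and $V$. The iteration is defined while the multilinear rank is $(r,r,r)$.

*Trimming.* After the initialization and each update, rows of $L$ and $R$ are scaled down if the corresponding rows of $\mathcal Z_{(1)}$ and $\mathcal Z_{(2)}$ have norm above $4\sqrt\theta\,\sigma_{\max}$. This is the projection of [1] with $C_B=4$.

The output $X^k=\mathcal H^\dagger\mathcal Z^k$ satisfies $\|X^k-X_\star\|_F\le\|\mathcal Z^k-\mathcal Z_\star\|_F$. As in [1], $K$ iterations use $K+1$ batches.

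In [1], $\eta=\eta'\le0.4$. The *alternating schedule* instead takes $(\eta,\eta')=(1,0),(0,1),(1,0),\dots$, at no extra cost per iteration. The *uncompressed variant* fixes $V=I_s$ and uses an $r\times r\times s$ core. Equivalently, it sets $P_3=I$ and $A_3=0$ throughout.

## III. A hard instance

In our example, $r$ pairs of identical channels take turns in time, and one pair is weak. Sampling makes two identical strong channels look different. The initialization then spends a dimension on their difference and drops the weak pair.

### A. Construction

Let $r\ge2$, $s\ge2r$, $\mu_0\ge4$ and $\theta\le1/4$. Put
$$T=n_0/\mu_0=r/\theta,\qquad z=e^{-1/(8T)}.$$
For $l\in[r]$, define
$$x_l(t)=\beta_lz^t\,\mathbf 1\{t\equiv l \bmod r\},\qquad K_l=\sum_tx_l(t)H_t,$$
where $\beta_l>0$ makes $\|K_l\|_F=1$. Channels $l$ and $l+r$ both carry $\lambda_lx_l$, with $\lambda_0=\lambda\in(0,1]$ and $\lambda_l=1$ for $l\ge1$. Any remaining channels are zero. This signal has the form (1), with $z_k=ze^{2\pi\imath k/r}$ and an amplitude matrix of rank $r$.

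**Lemma 1 (Parameters).** *The signal is $\mu_0$-incoherent, and all nonzero singular values in modes 1 and 2 are of order one. For each $\kappa\ge C$, some $\lambda\asymp1/\kappa$ gives condition number $\kappa$ and $\sigma_{\min}=\sqrt2\lambda$. Moreover,*
$$\beta_l^2\asymp r/T^2,\qquad \|x_l\|_2^2\lesssim\theta/r,\qquad \|x_l\|_\infty\lesssim\theta/\sqrt r. \tag{4}$$

*Proof.* Each residue class $h$ contains at least $3T/r$ indices $i<4T\le n_0$, and $z^{2i}\ge1/e$ for these indices. Together with a geometric sum, this gives
$$\frac Tr\le\sum_{i<N,\ i\equiv h}z^{2i}\le\frac{CT}r\qquad(N\ge n_0). \tag{5}$$
This proves (4).

Let $u_h\in\mathbb R^{n_1}$ and $v_h\in\mathbb R^{n_2}$ be the normalized restrictions of $(z^i)$ to class $h$. Each family has disjoint supports and entries at most $\sqrt\theta$. We have $K_l=\sum_h\gamma_{l,h}u_hv_{l-h}^T$ with $\gamma_{l,h}^2\asymp1/r$. This proves incoherence. The squared singular values in mode 1 are $2\sum_l\lambda_l^2\gamma_{l,h}^2\asymp1$, and mode 2 is analogous. In mode 3 the singular values are $\sqrt2\lambda_l$. Choose $\lambda$ by continuity. ∎

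### B. Why a lost channel stays lost

Call a tensor *balanced* if its entry $(i,j,l)$ vanishes unless $i+j\equiv l\pmod r$. Its matricizations are block diagonal, with one block for each residue of the row index. The tensor $\mathcal Z_\star$ is balanced.

**Lemma 2 (Invariance).** *Suppose $\mathcal Z$ is balanced and $\mathcal Z_l=0$ for all $l\equiv0\pmod r$. Then the same holds after the update (3) and trimming, for any step sizes and any weights $g_a$.*

*Proof.* The operator $\mathcal N$ only mixes entries with the same $(i+j,l)$, so $\mathcal G$ is balanced. Pseudoinversion preserves block structure. Hence every $P_k$ and $A_k$ is block diagonal, and $\mathcal Z_+$ is balanced.

The block of $P_3$ for residue $0$ vanishes, so the slices $l\equiv0$ of $\mathcal Z-\eta'(P_1,P_2,P_3)\cdot\mathcal G$ vanish. Multiplication by block diagonal matrices preserves this. Trimming is a diagonal scaling and preserves it too. ∎

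### C. How the initialization loses a channel

Write $\mathcal N=\mathcal N(\mathcal Z_\star)$ for the first batch. For $1\le l<r$, put
$$\gamma_l=\sum_{j<T}\|K_le_j\|^2,\qquad E_l=K_l\operatorname{diag}\big(\mathbf 1\{j<T\}-\gamma_l\big),\qquad \Xi_l=\langle E_l,\mathcal N_l-\mathcal N_{l+r}\rangle.$$
Then $\|E_l\|_F\le1$, $\langle E_l,K_l\rangle=0$ and $P_1^\star E_l=E_l$.

**Lemma 3 (A spurious direction).** *Let $\kappa\ge C$ and $\nu\ge C\ell$. W.h.p., the inequality*
$$\max_{1\le l<r}|\Xi_l|>C(\kappa^{-1}+\delta^2) \tag{6}$$
*implies that $\mathcal Z^0$ satisfies the hypothesis of Lemma 2.*

*Proof.* By (4) and Bernstein's inequality (Lemma 4), w.h.p.
$$\|\mathcal N_{(1)}\|,\|\mathcal N_{(2)}\|\lesssim\delta,\qquad \|\mathcal N_l\|,\|\mathcal N_{l+r}\|\lesssim\lambda_l\delta/\sqrt r. \tag{7}$$
For $k=1,2$, the projection $P_k$ is then unique and block diagonal, and $\|P_k-P_k^\star\|\lesssim\delta$ by (10). Since $P_1$ and $P_1-P_1^\star$ have rank at most $2r$,
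$$\|P_1\mathcal N_l\|_F\lesssim\lambda_l\delta,\qquad \|(P_1-P_1^\star)\mathcal N_l\|_F\lesssim\delta^2,$$
and the same bounds hold for $\mathcal N_{l+r}$.

The matrix $(\widetilde{\mathcal Z}\times_1P_1)_{(3)}$ is block diagonal. The nonzero rows of block $l$ are the vectorizations of
$$u=P_1(\lambda_lK_l+\mathcal N_l),\qquad u'=P_1(\lambda_lK_l+\mathcal N_{l+r}).$$
Block $0$ thus has norm at most $2\lambda$. For $l\ge1$, both rows are within $C\delta$ of $K_l$, so the top singular value $\varsigma_1$ of the block lies in $[1,2]$.

The product $\varsigma_1\varsigma_2$ is the area $\|u\wedge(u-u')\|$. With $D=\mathcal N_l-\mathcal N_{l+r}$, bilinearity gives
$$2\varsigma_2\ge\|u\wedge P_1D\|\ge\|K_l\wedge P_1^\star D\|-C\delta^2\ge|\Xi_l|-C\delta^2.$$
Under (6), blocks $1,\dots,r-1$ therefore contain at least $r$ singular values above $2\lambda$. So $P_3$, which is block diagonal by the tie rule, vanishes on block $0$. ∎

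## IV. Theoretical results

### A. Lower bound

**Theorem 1 (Permanent failure).** *Let $r\ge2$, $s\ge2r$, $\mu_0\ge4$, $\kappa\ge C$, and let the first batch satisfy $\nu\ge C\ell$ and $\hat m\le sn$. Put*
$$\Delta=\frac{\sqrt\nu}{\kappa}+\frac{\ell}{\sqrt\nu}.$$
*For the signal of Section III, the following holds with probability at least*
$$1-\min\big\{C\Delta,\ 1-ce^{-C\Delta^2}\big\}^{r-1}-(sn)^{-10} \tag{8}$$
*over the first batch. For all step sizes and all later batches, every iterate of ScalHT vanishes on channels $0$ and $r$. In particular, $\|\mathcal Z^k-\mathcal Z_\star\|_F\ge\sigma_{\min}$ for every $k$.*

*Proof.* Since $\theta\le1/\nu$, the construction applies. By Lemmas 2 and 3, it suffices to estimate the probability of (6), whose threshold is $y=C\Delta/\sqrt\nu$. We have
$$\Xi_l=\frac1p\sum_t\alpha_l(t)(\xi_{l,t}-\xi_{l+r,t}),\qquad \alpha_l(t)=x_l(t)\langle E_l,H_t\rangle.$$
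By (4) and (5), $\|K_le_j\|^2\asymp z^{2j}/T$. The columns $T\le j<2T$ therefore give $1-\gamma_l\ge c$. For $t\in[T/2,T)$ with $t\equiv l$, it follows that
$$\alpha_l(t)=x_l(t)^2(t+1)(1-\gamma_l)\ge c\theta.$$
There are at least $1/(4\theta)$ such times. The number of draws at these times in channels $l$ and $l+r$ is binomial with mean at least $\nu/2$. W.h.p. it is at least $\nu/4$ for every $l$.

Condition on each draw up to the exchange of channels $l$ and $l+r$. The $\Xi_l$ become independent Rademacher sums, each with at least $\nu/4$ coefficients of size at least $c/\nu$. We bound their distributions in two ways.

First, a Rademacher sum with $k$ coefficients of modulus at least $b$ falls in any open interval of length $2b$ with probability at most $k^{-1/2}$ [16]. Hence
$$\Pr(|\Xi_l|\le y)\le C(1+y\nu)/\sqrt\nu\le C\Delta.$$

Second, let $d=\lceil C'\Delta^2\rceil$ for a large constant $C'$. Our assumptions give $d\le\nu/8$. Form $d$ disjoint groups, each containing at least $\nu/(8d)$ of the large coefficients. By symmetry and the Paley–Zygmund inequality, each group sum is at least half its standard deviation with probability at least $3/32$. The remaining terms have a nonnegative sum with probability at least $1/2$. If all these independent events occur, then $\Xi_l\ge c\sqrt{d/\nu}>y$. Hence
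$$\Pr(|\Xi_l|>y)\ge\tfrac12(3/32)^d\ge ce^{-C\Delta^2}.$$
Independence over $l$ gives (8). ∎

**Remark 1 (Failure probability).** The probability (8) tends to one when $\ell^2\ll\nu\ll\kappa^2$. For the remaining logarithm, fix $\alpha\in(0,1]$ and suppose
$$C_\alpha\ell\le\nu\le c_\alpha\kappa^2\ell. \tag{9}$$
For suitable constants, $C\Delta^2\le\alpha\ell/2$, and $n\ge\nu$ is large. Then (8) is at least $(sn)^{-\alpha}$. If also $r\ge(sn)^\alpha$, it is at least $1-2(sn)^{-10}$.

### B. Recovery guarantees

**Theorem 2 (Linear dependence on the rank).** *Let $\mathcal Z_\star$ be $\mu_0$-incoherent with multilinear rank $(r,r,r)$, and suppose*
$$C\mu_0c_{\rm s}sr\kappa^2\log(sn)\le\hat m\le sn.$$
*With probability at least $1-(K+1)(sn)^{-10}$, ScalHT with the alternating schedule satisfies*
$$\|\mathcal Z^{2k}-\mathcal Z_\star\|_F\le4^{-k}\sqrt r\,\sigma_{\max}/\kappa,\qquad 0\le k\le K.$$
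*The same statement holds for the uncompressed variant with $\kappa_{12}$ in place of $\kappa$.*

*Proof.* Lemma 7 shows that $\mathcal Z^0$ is *good* in the sense of Appendix B and satisfies the bound for $k=0$. By Lemma 9, two iterations from a good tensor produce a good tensor and divide the error by four. Apply this conditionally on the earlier batches and take a union bound. ∎

Call $\hat m$ *sufficient* if some step-size schedule has the following property. On every $\mu_0$-incoherent signal with condition number at most $\kappa$, ScalHT reaches $\|\mathcal Z^k-\mathcal Z_\star\|_F<\sigma_{\min}$ with probability at least $1-(sn)^{-2}$. Let $m_\star$ be the least integer such that all $\hat m\in[m_\star,sn]$ are sufficient.

**Corollary 1 (Sharp batch size).** *If $r\ge2$, $s\ge2r$, $\mu_0\ge4$, $\kappa\ge C$ and $\mu_0c_{\rm s}r\kappa^2\log(sn)\le cn$, then*
$$m_\star\asymp\mu_0c_{\rm s}sr\kappa^2\log(sn).$$

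*Proof.* Use Theorem 2 with $K=O(\log r)$, and Remark 1 with $\alpha=1$ at the upper end of (9). ∎

**Remark 2 (The third factor).** The signal of Section III has $\kappa_{12}=O(1)$. By Theorem 2, the uncompressed variant recovers it from batches of size $O(\mu_0c_{\rm s}sr\log(sn))$. Compressing the channel mode therefore costs a factor of order $\kappa^2$ on this signal.

### C. Constant step sizes

**Corollary 2.** *Let $\mathcal Z_\star$ be as in Theorem 2, let $\varepsilon_0>0$ be small, and let $0<\eta=\eta'\le0.4$. If*
$$C\varepsilon_0^{-2}\mu_0c_{\rm s}sr^2\kappa^2\log(sn)\le\hat m\le sn,$$
*then $\|X^k-X_\star\|_F\le3\varepsilon_0(1-\eta/2)^k\sigma_{\min}$ for all $k\le K$, with probability $1-O((K+1)(sn)^{-2})$.*

*Proof.* The factor distance of [1] satisfies $\mathrm{dist}\le(1+\sqrt2)^{3/2}\|\mathcal Z-\mathcal Z_\star\|_F$. It also satisfies $\|\mathcal Z-\mathcal Z_\star\|_F\le3\,\mathrm{dist}$ when $\mathrm{dist}\le0.2\sigma_{\min}$.

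Suppose that $\mathrm{dist}\le\varepsilon_0\sigma_{\min}$, that the row norms respect the trimming bound, and that $\nu\ge C\varepsilon_0^{-2}\kappa^2\ell$. By [1, Lemmas 10 and 11], a trimmed iteration then preserves the row bound and contracts $\mathrm{dist}$ by $1-\eta/2$, with probability $1-O((sn)^{-2})$. Our Lemma 7 gives $\|\mathcal Z^0-\mathcal Z_\star\|_F\lesssim\sqrt r\,\delta\,\sigma_{\max}$ and the row bound, which starts the induction. ∎

**Proposition 1 (Initial Frobenius error).** *Under the assumptions of Theorem 1, suppose also that $\nu\ge C\ell^2$. For the signal of Section III, with probability at least $c$,*
$$\|\mathcal Z^0-\mathcal Z_\star\|_F\ge c\sqrt{r\kappa^2/\nu}\ \sigma_{\min}.$$

*Proof.* See Appendix D. ∎

In this range, an initial Frobenius error below $\sigma_{\min}$ requires $\hat m\gtrsim\mu_0c_{\rm s}sr^2\kappa^2$. Theorem 2 thus proves convergence from outside the neighborhood used in [1].

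## V. Conclusions

When step sizes may be tuned, a factor $r^2$ can be removed from (2), and in the range of Corollary 1 nothing more can. The lower bound concerns the worst case of this algorithm in exact arithmetic. It relies on an exact symmetry and does not assert failure on generic signals. For a constant step size, the exponent of $\kappa$ is settled, while the exponent of $r$ lies between one and two.

## Appendix A. Additional preliminaries

In Appendices A–C, assume $\delta\le1$ and normalize $\sigma_{\max}=1$.

Let $M$ have rank $r$ and column projection $P^\star$. Let $P$ project onto the top $r$ left singular vectors of $M+E$. Since $\sigma_{r+1}(M+E)\le\|E\|$,
$$\|(I-P)M\|\le2\|E\|,\qquad \|P-P^\star\|\le2\|E\|/\sigma_r(M). \tag{10}$$

In the *Poisson model*, the $\xi_a$ are independent Poisson variables of mean $p$. Conditioning on $\sum_a\xi_a=\hat m$ gives a batch, and this event has probability at least $1/(e\sqrt{\hat m})$. Since $\hat m\le sn$, statements that hold w.h.p. in the Poisson model also hold w.h.p. for a batch.

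**Lemma 4 (Concentration).**

*a) Let $B_a$ be fixed matrices with dimensions at most $(sn)^3$. Suppose $\|B_a\|\le b$ and $\|\sum B_aB_a^H\|,\|\sum B_a^HB_a\|\le v^2$. In either model,*
$$\Big\|\sum g_aB_a\Big\|\lesssim v\sqrt{\ell/p}+b\ell/p$$
*w.h.p. and in $L^q$ for $q\le6\ell$. The bound is $O(\delta)$ if $v^2,b\lesssim\theta$.*

*b) Let $u_a$ be fixed vectors with $\|u_a\|\le b$, $\sum\|u_a\|^2\le v^2$ and $\|\sum u_au_a^H\|\le v_*^2$. For a batch, w.h.p.,*
$$\Big\|\sum g_au_a\Big\|\lesssim v/\sqrt p+v_*\sqrt{\ell/p}+b\ell/p.$$

Part a) is the matrix Bernstein inequality [14, Theorem 1.6]. Its Poisson form follows by binomial approximation, and its moment form by integrating the tail. Part b) is Talagrand's inequality in the form of [15], with the mean bounded by $v/\sqrt p$.

Put $I_d=\{t:2^d\le w_t<2^{d+1}\}$. Call $Y\in\mathbb C^{s\times n}$ *regular* if, for all $l,t,d$,
$$\sum_tw_t|Y(l,t)|^2\lesssim1,\qquad \|Y(:,t)\|^2\lesssim\min\{\theta^2,\theta/w_t\},\qquad \sum_{t\in I_d}\|Y(:,t)\|^2\lesssim\theta. \tag{11}$$
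A regular $Y$ has $\|Y\|_F^2\lesssim\theta\ell$, and the difference of two regular matrices is regular.

**Lemma 5 (Regularity).** *Suppose $\|\mathcal Z\|_\square\le2$ and $\mathcal Z=(P_1,P_2,I)\cdot\mathcal Z$, where $P_1,P_2$ are rank-$r$ orthogonal projections with row norms at most $2\sqrt\theta$. Then $Y=\mathcal H^\dagger\mathcal Z$ is regular, and trimming does not change $\mathcal Z$. In particular, $X_\star$ is regular. Moreover, $\|X_\star\|_F^2\le2\theta$.*

*Proof.* The first bound in (11) follows from $\|\mathcal Z_l\|_F\le\|\mathcal Z_{(3)}\|$. The second follows from
$$w_t\|Y(:,t)\|\le\|\mathcal Z_{(3)}\|\,\|P_1H_tP_2^T\|_F\lesssim\min\{\theta w_t,\sqrt{\theta w_t}\}.$$
If $2^{d+1}\le n_0$, then $|I_d|=2^{d+1}$, and the second bound implies the third. Otherwise $w_t>n_0/2$ on $I_d$, and the sum is at most $2\|\mathcal Z\|_F^2/n_0\le8r/n_0\le8\theta$.

Rows of $\mathcal Z_{(k)}$ have norm at most $\|P_k\|_{2,\infty}\|\mathcal Z_{(k)}\|\le4\sqrt\theta$ for $k=1,2$, so trimming is inactive. Finally, the first row of $\mathcal Z_{\star(1)}$ and the last row of $\mathcal Z_{\star(2)}$ together contain every entry of $X_\star$. Each has squared norm at most $\theta$. ∎

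**Lemma 6 (A fresh batch).** *Let $Y=\mathcal H^\dagger\mathcal E$ be fixed and regular, and let $\mathcal N=\mathcal N(\mathcal E)$. Let $W$ be a fixed matrix of compatible size, with at most $2n$ columns, $\|W\|\le1$ and $\|W\|_{2,\infty}\le2\sqrt\theta$. For $k=1,2$, w.h.p.:*

*a) $\|\mathcal N_{(k)}\|\lesssim\delta$.*

*b) $\|(\mathcal N\times_1W^H)_{(3)}\|\lesssim\delta$. This also holds in the Poisson model, and in $L^q$ for $q\le6\ell$.*

*c) $\|\mathcal N_{(k)}W\|_{2,\infty}\lesssim\delta\sqrt\theta$.*

*d) $\|\mathcal N\times_kW^H\|_F\lesssim\delta\|\mathcal E\|_F$, provided $\mathcal E=\mathcal Z-\mathcal Z_\star$ with $\mathcal Z$ as in Lemma 5.*

*Proof.* By symmetry, take $k=1$.

a) Let $\phi(f)$ be the vector with coordinates
$$\phi_{d,l}(f)=\sum_{t\in I_d}g_{l,t}Y(l,t)e^{2\pi\imath ft}.$$
Lemma 4b applies with $v^2\lesssim\theta\ell$ and $v_*^2,b\lesssim\theta$. A grid of $8n$ points and Bernstein's derivative inequality give $\rho:=\sup_f\|\phi(f)\|\lesssim\delta$.

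Let $M_d$ be the part of $\mathcal N_{(1)}$ with $i+j\in I_d$. By Parseval's identity, for unit vectors $u,u'$,
$$\sum_d\|M_du\|^2\le\rho^2,\qquad \sum_d\|M_d^Hu'\|^2\le\rho^2.$$
At most two nonempty levels have $2^{d+1}>n_0/2$, and they contribute at most $2\rho$ to the norm.

On every other level, $w_{i+j}=d_1(i)+d_2(j)-1$, where $d_k(i)=\min\{i+1,n_k-i\}$. Hence $d_1(i)$ or $d_2(j)$ lies in $(2^{d-1},2^{d+1})$. Let $D_d$ and $D_d'$ be the coordinate projections onto the rows and columns with this property. Then
$$M_d=D_dM_d+M_dD_d'-D_dM_dD_d'.$$
Each coordinate is selected for at most two values of $d$. By Cauchy–Schwarz, these levels contribute at most $(2\sqrt2+2)\rho$ to $|\langle u',\mathcal N_{(1)}u\rangle|$.

b) Apply Lemma 4a with $B_a=Y(a)\,e_l\operatorname{vec}(W^HH_t)^T$. Since $\|W^HH_t\|_F^2\le4\theta w_t$, (11) gives $\|B_a\|\lesssim\theta$ and $\|\sum B_aB_a^H\|\lesssim\theta$. The remaining variance bound holds because, for any matrix $M$,
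$$\sum_t\|Y(:,t)\|^2|\langle M,W^HH_t\rangle|^2\lesssim\theta\sum_t\frac{|\langle WM,H_t\rangle|^2}{w_t}\le\theta\|M\|_F^2.$$

c) Row $i$ is $\sum_ag_aY(l,t)W((t-i,l),:)$, summed over $t-i\in[n_2]$. Apply Lemma 4b with $v^2\lesssim\theta^2\ell$, $v_*^2\lesssim\theta^2$ and $b\lesssim\theta^{3/2}$.

d) The identity $\mathcal E_l=P_1\mathcal E_l+(I-P_1)\mathcal E_l(P_2^\star)^T$ gives $\sqrt{w_t}|Y(a)|\le3\sqrt\theta\|\mathcal E\|_F$. Apply Lemma 4b to $u_a=Y(a)\,W^HH_t\circ e_l$, with $v_*^2\le v^2\lesssim\theta\|\mathcal E\|_F^2$ and $b\lesssim\theta\|\mathcal E\|_F$. ∎

## Appendix B. Lemmas for initialization

Let $\mathcal K=\{1,2,3\}$ for ScalHT, and let $\mathcal K=\{1,2\}$ and $P_3=I$ for the uncompressed variant. Put $\sigma=\min_{k\in\mathcal K}\sigma_r(\mathcal Z_{\star(k)})$ and $\epsilon=1/100$. The sample assumption of Theorem 2 reads $\delta\le c\sigma$.

Call $\mathcal Z$ *good* if there are rank-$r$ orthogonal projections $P_k$, $k\in\mathcal K$, such that the operator $\mathcal P=(P_1,P_2,P_3)\cdot{}$ fixes $\mathcal Z$ and
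$$\|P_k-P_k^\star\|\le\epsilon\ \ (k\in\mathcal K),\qquad \|P_k\|_{2,\infty}\le2\sqrt\theta\ \ (k=1,2),\qquad \|\mathcal Z-\mathcal P\mathcal Z_\star\|_\square\le\epsilon\sigma. \tag{12}$$
A good tensor has $\|\mathcal Z\|_\square\le1+\epsilon$, so Lemma 5 applies to it. It also satisfies
$$\sigma_r(\mathcal Z_{(k)})\ge\big((1-\epsilon)^3-\epsilon\big)\sigma\ge\sigma/2\qquad(k\in\mathcal K).$$

**Lemma 7 (Initialization).** *If $\delta\le c\sigma$, then w.h.p. $\mathcal Z^0$ is good and $\|\mathcal Z^0-\mathcal Z_\star\|_F\lesssim\sqrt r\,\delta$.*

Lemma 6b cannot be applied with $W=P_1$, because $P_1$ depends on the batch. The next lemma handles this dependence. Write $\mathcal N=\mathcal N(\mathcal Z_\star)$ and
$$\mathbf N=\begin{pmatrix}0&\mathcal N_{(1)}\\ \mathcal N_{(1)}^H&0\end{pmatrix}=\sum_ag_a\mathbf A_a.$$
Each $\mathbf A_a$ has at most one nonzero entry in each row and column, of modulus $|X_\star(a)|$.

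For $W$ with $n_1+n_2s$ rows, let $W^\uparrow$ consist of its first $n_1$ rows, and put
$$\Phi(W)=\big(\mathcal N\times_1(W^\uparrow)^H\big)_{(3)}.$$
The map $\Phi$ is real-linear, and $\|\Phi(W\Gamma)\|\le\|\Phi(W)\|\|\Gamma\|$.

**Lemma 8 (Powers of the sampling error).** *Let $U$ be fixed, with $2r$ orthonormal columns and $\|U\|_{2,\infty}\le\sqrt\theta$. W.h.p., for all $k\ge0$,*
$$\|\mathbf N^kU\|_{2,\infty}\le(C\delta)^k\sqrt\theta,\qquad \|\Phi(\mathbf N^kU)\|\le(C\delta)^{k+1}.$$

*Proof.* Work in the Poisson model. The case $k=0$ is Lemma 6b. Lemmas 4a and 5 give $\|\mathbf N\|\lesssim\delta$. For $k>\ell$, the crude bounds $\|\mathbf N\|^k$ and $\sqrt{2r}\|\mathbf N\|^{k+1}$ then suffice, since $\theta^{-1/2},\sqrt{2r}\le e^k$.

Fix $1\le k\le\ell$ and put $q=2\lceil\ell/(k+1)\rceil$, so that $2\ell\le q(k+1)\le6\ell$. It suffices to prove both bounds in $L^q$. Markov's inequality, at $e^{A(k+1)}$ times the $L^q$ bound, then gives failure probability at most $(sn)^{-2A}$.

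*Step 1: comparison with scalar polynomials.* Centered Poisson variables have nonnegative cumulants, so every monomial in the $g_a$ has nonnegative expectation. Let $F_\iota$ be vector-valued polynomials in the $g_a$. Let $f_\iota$ be scalar polynomials whose coefficients bound the norms of the corresponding coefficients of $F_\iota$. Since $q$ is even, expanding both sides gives
$$\mathbb E\Big(\sum_\iota\|F_\iota\|^2\Big)^{q/2}\le\mathbb E\Big(\sum_\iota f_\iota^2\Big)^{q/2}. \tag{13}$$
Define
$$S_{l,j}=\sum_{t\in j+[n_1]}g_{l,t}|X_\star(l,t)|,\qquad S_l=\sum_tg_{l,t}|X_\star(l,t)|,\qquad S=\sum_lS_l.$$
The scalar $S$ and the vectors $(S_l)_l$ and $\sqrt\theta\,(S_{l,j})_{j\in[n_2]}$ satisfy Lemma 4a with $v^2,b\lesssim\theta$, by Lemma 5. A maximum over $l$ costs only the factor $s^{1/(6\ell)}\le C$. Hence each of
$$|S|,\qquad S'=\Big(\sum_lS_l^2\Big)^{1/2},\qquad S''=\max_l\Big(\theta\sum_jS_{l,j}^2\Big)^{1/2} \tag{14}$$
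has $L^{6\ell}$ norm $O(\delta)$.

*Step 2: row norms.* For $J\subseteq[s]$, let $\mathbf N_J$ be the part of $\mathbf N$ coming from channels in $J$, and let $W_J=\mathbf N_J^kU$. Every row of $\mathbf A_{a_1}\cdots\mathbf A_{a_k}U$ has norm at most $\sqrt\theta\prod_i|X_\star(a_i)|$. So (13) compares each row of $W_J$ with $\sqrt\theta S^k$. The maximum over rows costs $(2sn)^{1/q}\le C^k$. Also $\|W_J\|\le\|\mathbf N_J\|^k$, which Lemma 4a controls. Therefore
$$\Big\|\max\big\{\|W_J\|,\ \theta^{-1/2}\|W_J\|_{2,\infty}\big\}\Big\|_{L^q}\le(C\delta)^k. \tag{15}$$
Taking $J=[s]$ proves the first assertion.

For the second, write $\Phi(W_{[s]})=F+F'$, where row $l$ of $F$ is row $l$ of $\Phi(W_{[s]\setminus\{l\}})$.

*Step 3: terms that avoid their own channel.* Let $\Phi_J$ be $\Phi(W_J)$ with the rows in $J$ set to zero. The remaining slices of $\mathcal N$ are independent of $W_J$. Lemma 6b, applied conditionally, and (15) bound $\|\Phi_J\|$ in $L^q$ by $(C\delta)^{k+1}$.

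Expand row $l$ of $F$ over words of $k$ channels different from $l$. Weight each word by $\tau$ raised to its number of distinct channels. This defines a polynomial $F(\tau)$ of degree at most $k$, with $F(1)=F$. If $J$ contains each channel independently with probability $\tau$, then
$$\mathbb E_J\Phi_J=(1-\tau)F(\tau).$$
Thus $\|F(\tau)\|$ is at most $2(C\delta)^{k+1}$ in $L^q$ for $0\le\tau\le1/2$.

Now express $F(1)$ by Lagrange interpolation at the nodes $j/(2k)$, $0\le j\le k$. The absolute values of the coefficients sum to at most
$$\sum_{j=0}^k\frac{(2k)^k}{j!(k-j)!}\le(4e)^k.$$
This gives the required bound for $F$.

*Step 4: terms that revisit their own channel.* The entries of $F'$ form the vectors
$$\big(W^\uparrow_{[s]}-W^\uparrow_{[s]\setminus\{l\}}\big)^H\mathcal N_le_j,\qquad l\in[s],\ j\in[n_2].$$
Every word in the difference uses channel $l$ at least once. So (13) compares this vector with $\sqrt\theta\,S_{l,j}\cdot kS_lS^{k-1}$. By (14) and Hölder's inequality with $k+1$ factors,
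$$\big\|\,\|F'\|_F\big\|_{L^q}\le k\,\big\||S|^{k-1}S'S''\big\|_{L^q}\le k(C\delta)^{k+1}.$$
The factor $k$ is absorbed by enlarging $C$. ∎

*Proof of Lemma 7.* Let $L_\star,Q_\star$ hold the left and right singular vectors of $\mathcal Z_{\star(1)}$, and put $U=\operatorname{diag}(L_\star,Q_\star)$. The projection $(I\otimes P_2^\star)^T$ fixes $Q_\star$, so $\|U\|_{2,\infty}\le\sqrt\theta$.

Let $\hat L,\hat\Sigma,\hat Q$ be the top $r$ singular triple of $\widetilde{\mathcal Z}_{(1)}$, and let $\hat U$ stack $\hat L$ above $\hat Q$. Then $\|\hat\Sigma^{-1}\|\le2/\sigma$. The singular vector equations give
$$\hat U-\mathbf N\hat U\hat\Sigma^{-1}=U\Gamma,\qquad \|\Gamma\|\le\sqrt2(1+C\delta/\sigma)\le3/2.$$
Hence $\hat U=\sum_{k\ge0}\mathbf N^kU\Gamma\hat\Sigma^{-k}$. Summing the bounds of Lemma 8 yields
$$\|P_1\|_{2,\infty}\le2\sqrt\theta,\qquad \|(\mathcal N\times_1P_1)_{(3)}\|=\|\Phi(\hat U)\|\lesssim\delta. \tag{16}$$
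By symmetry, $\|P_2\|_{2,\infty}\le2\sqrt\theta$. Combining (16) with $\|\mathcal N_{(1)}\|,\|\mathcal N_{(2)}\|\lesssim\delta$ gives $\|\mathcal P\mathcal N\|_\square\lesssim\delta$.

By (10), $\|P_k-P_k^\star\|\lesssim\delta/\sigma$ for $k=1,2$. If $3\in\mathcal K$, the matrix $(\mathcal Z_\star\times_1P_1)_{(3)}$ has column projection $P_3^\star$ and $r$-th singular value at least $\sigma/2$. Then (10) and (16) give the same bound for $k=3$. Thus $\mathcal Z^0=\mathcal P(\mathcal Z_\star+\mathcal N)$ is good and is not trimmed.

Finally, $\|\mathcal Z^0-\mathcal Z_\star\|_F$ is at most
$$\sum_{k=1}^2\|(I-P_k)\mathcal Z_{\star(k)}\|_F+\|(I-P_3)(\mathcal Z_\star\times_1P_1)_{(3)}\|_F+\|(\mathcal P\mathcal N)_{(1)}\|_F.$$
Each matrix here has rank at most $r$. Each has spectral norm $O(\delta)$, by (10) and (16). ∎

## Appendix C. Lemma for local linear convergence

**Lemma 9 (Contraction).** *Let $\delta\le c\sigma$ and let $\mathcal Z$ be good. Apply a factor step $(1,0)$ and then a core step $(0,1)$, with fresh batches. W.h.p. the result $\mathcal Z''$ is good, and $\|\mathcal Z''-\mathcal Z_\star\|_F\le\frac14\|\mathcal Z-\mathcal Z_\star\|_F$.*

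*Proof.* Put $\mathcal E=\mathcal Z-\mathcal Z_\star$ and $\mathcal N=\mathcal N(\mathcal E)$.

*The factor step.* It produces $\mathcal Z'=(M_1,M_2,M_3)\cdot\mathcal Z$, where for $k\in\mathcal K$
$$M_k=(I-A_k)P_k=T_k-F_k,\qquad T_k=\mathcal Z_{\star(k)}\mathcal Z_{(k)}^+,\qquad F_k=\mathcal N_{(k)}\mathcal Z_{(k)}^+,$$
and $M_3=I$ if $3\notin\mathcal K$.

The matrix $\mathcal Z_{(k)}^+$ has norm at most $2/\sigma$. It is fixed on the left by the transposed Kronecker product of the other two projections. For $k=1,2$, its rows therefore have norm at most $4\sqrt\theta/\sigma$. Lemma 6 gives
$$\|F_k\|\lesssim\frac\delta\sigma,\qquad \|F_k\|_F\lesssim\frac\delta\sigma\|\mathcal E\|_F,\qquad \|F_k\|_{2,\infty}\lesssim\frac\delta\sigma\sqrt\theta\ \ (k=1,2). \tag{17}$$

We have $P_kT_k=(\mathcal P\mathcal Z_\star)_{(k)}\mathcal Z_{(k)}^+$, so $\|P_kT_k-P_k\|\le2\epsilon$ by (12). Since $T_k=P_k^\star T_k$, we also have $\|T_k-P_kT_k\|\le\epsilon\|T_k\|$. It follows that $\|T_k-P_k\|\le4\epsilon$ and $\|M_k-P_k\|\le5\epsilon$. Thus $M_k$ has rank $r$, with nonzero singular values in $[1-5\epsilon,1+5\epsilon]$.

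The new projections $P_k'=M_kM_k^+$ satisfy $(I-P_k^\star)P_k'=-(I-P_k^\star)F_kM_k^+$. Because the ranks are equal,
$$\|P_k'-P_k^\star\|\le2\|F_k\|\le\epsilon,\qquad \|(I-P_k')P_k^\star\|_F\le2\|F_k\|_F. \tag{18}$$
For $k=1,2$, we also get $\|P_k'\|_{2,\infty}\le\sqrt\theta\,(1+5\epsilon)/(1-5\epsilon)\le2\sqrt\theta$. Since $\|\mathcal Z'\|_\square\le2$, Lemma 5 applies to $\mathcal Z'$.

Moreover, $\|A_k\mathcal Z_{(k)}\|_F\le\|\mathcal E\|_F+2\|F_k\|_F\le2\|\mathcal E\|_F$. Changing one mode at a time gives $\|\mathcal Z'-\mathcal Z_\star\|_F\le8\|\mathcal E\|_F$.

*The core step.* It produces $\mathcal Z''=\mathcal P'(\mathcal Z_\star-\mathcal N')$, where $\mathcal P'$ is formed from the $P_k'$ and $\mathcal N'=\mathcal N(\mathcal Z'-\mathcal Z_\star)$ uses the next batch. Lemma 6a–b gives $\|\mathcal P'\mathcal N'\|_\square\le C\delta\le\epsilon\sigma$, so $\mathcal Z''$ is good. By (17), (18) and Lemma 6d,
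$$\|\mathcal Z''-\mathcal Z_\star\|_F\le\sum_{k\in\mathcal K}\|(I-P_k')P_k^\star\|_F+\|\mathcal P'\mathcal N'\|_F\le\frac{C\delta}\sigma\|\mathcal E\|_F\le\frac14\|\mathcal E\|_F.\qquad∎$$

## Appendix D. Proof of Proposition 1

Work on the event (7). Lemma 7 for the uncompressed variant bounds the rows of $P_1$ and $P_2$, so w.h.p. trimming is inactive.

For $1\le l<r$, let $\mathcal T_l=K_l\circ(e_l+e_{l+r})/\sqrt2$. These tensors are orthonormal. By the proof of Lemma 3, $(\widetilde{\mathcal Z}\times_1P_1)_{(3)}$ has exactly $r-1$ singular values that are at least one. So $P_3$ retains the leading vector of each block $l\ge1$. Up to a phase, this vector is within $O(\delta)$ of $(e_l+e_{l+r})/\sqrt2$. Hence $\|(I-\mathcal P)\mathcal T_l\|_F\lesssim\delta$.

The part of $\mathcal Z_\star$ on channels congruent to $l$ is $\sqrt2\mathcal T_l$, and $P_3$ is block diagonal. Therefore
$$\langle\mathcal T_l,\mathcal Z^0-\mathcal Z_\star\rangle=\langle\mathcal T_l,\mathcal N\rangle-\langle(I-\mathcal P)\mathcal T_l,\mathcal N\rangle-\sqrt2\|(I-\mathcal P)\mathcal T_l\|_F^2.$$
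The slices of $(I-\mathcal P)\mathcal T_l$ have rank at most $2r$, so the last two terms are $O(\delta^2)$ by (7). With $\zeta_l=\langle\mathcal T_l,\mathcal N\rangle$, we obtain
$$\|\mathcal Z^0-\mathcal Z_\star\|_F\ge\|\zeta\|-C\sqrt r\,\delta^2.$$

Put $\pi_t=w_tx_l(t)^2$. These numbers sum to one and are $O(\theta)$, and at least $1/(4\theta)$ of them exceed $c\theta$. Since $\sum_t\pi_t^2\ge1/n$ and $s\ge4$,
$$\mathbb E\zeta_l^2=\frac1p\sum_t\pi_t^2-\frac2{\hat m}\ge\frac1{2p}\sum_t\pi_t^2\gtrsim\frac1\nu.$$
The vector $\zeta$ is a sum of independent centered vectors of norm $O(1/\nu)$, so $\mathbb E\|\zeta\|^4\lesssim(\mathbb E\|\zeta\|^2)^2$. By the Paley–Zygmund inequality, $\|\zeta\|\ge c\sqrt{r/\nu}$ with probability at least $c$. For $\nu\ge C\ell^2$, this dominates $C\sqrt r\,\delta^2$. The claim follows from $\kappa\sigma_{\min}\asymp1$. ∎
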